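# One Polynomial Suffices: A Short Proof for Contextual Residual Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual differential privacy protects the part of a database that a querier is not already authorized to see. The main theorem of Sadia, Chen, and Roy Chowdhury says that their *contextual residual sensitivity* is a smooth upper bound on contextual local sensitivity and never exceeds ordinary residual sensitivity. Its proof uses three lemmas on top of Dong and Yi's analysis of joins. We give a shorter proof that assumes no result about joins. All the sums in residual sensitivity are partial derivatives of one polynomial, and the effect of editing a tuple is dominated by a unit shift of that polynomial. The theorem follows from this observation, one chain of inequalities, and one interval estimate. The proof also shows that partial authorization lowers the bound by at most a factor $e^{\beta}$, where $\beta$ is the smoothing parameter.

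## 1 Introduction

Suppose a hospital researcher asks for a count over a join of patients, visits, and prescriptions. The researcher may already read the records of one study's participants. Contextual integrity [5] describes which records these are, and differential privacy [6] should protect the rest. The noise added to the count must hide any one remaining record, and its scale must not itself reveal that record.

In their PIMENTO framework, Sadia, Chen, and Roy Chowdhury [1] meet both requirements with contextual residual sensitivity (CRS). They start from the residual sensitivity of Dong and Yi [2], which is a maximum over all distances from the given database. They drop wholly public relations from the private set and replace the distance-zero term by the output of a list of inference rules. Their proof goes through the rules twice, treats distance zero separately from positive distances, and refers to [2] for the counting and smoothness arguments.

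**One polynomial for all distances.** We store every join multiplicity as a coefficient of a single polynomial. Passing to a neighboring database costs at most a unit shift of its argument. A shifted argument is never zero, so the modified term never appears on the larger side of the comparison and needs no smoothness argument of its own.

**Our contributions.**

- **A self-contained proof.** We prove Theorem 3 of [1] with the same bound and the same smoothing parameter. Smoothness needs no induction, no case split on distance, and no choice of a maximizing distance.
- **One estimate for the rules.** Each rule is the same bound on a difference of two numbers in known intervals. This gives both properties of the rules that the theorem needs.
- **A limit on the improvement.** CRS is within a factor $e^{\beta}$ of residual sensitivity unless some private relation is wholly public.

## 2 Background

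**Joins.** Let $q=R_1\bowtie\cdots\bowtie R_n$ be a natural join of finite relations. We want to release $|q(I)|$ for an instance $I$. As in the model that [1] takes from [2], the relations are distinct and selections have been pushed down. Thus $R_i$ and its edits refer to the filtered relation.

For $E\subseteq[n]$, let $q_E$ be the join of the relations indexed by $E$. Its *boundary* is the set of attributes it shares with the other relations. Let $T_E(I)$ be the largest number of tuples of $q_E(I)$ with a common boundary value, and set $T_\emptyset=1$.

Write $E_i=[n]\setminus\{i\}$, and let $B_i$ be the boundary of $q_{E_i}$. The *multiplicity* of a value $b$ of $B_i$ is the number of tuples of $q_{E_i}(I)$ with that value. The multiplicity of a tuple of $R_i$ is that of its boundary value.

**Differential Privacy (DP).** Let $P\subseteq[n]$ index the private relations. An *edit* inserts, deletes, or changes one tuple. We write $I\sim I'$ if a permitted edit to a private relation turns $I$ into $I'$. All instances obey the schema constraints. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if

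$$\Pr[\mathcal M(I)\in O]\le e^{\varepsilon}\Pr[\mathcal M(I')\in O]+\delta \tag{1}$$

for all $I\sim I'$ and all measurable $O$. The global sensitivity $\mathrm{GS}\in[0,\infty]$ is the supremum of $\big||q(I)|-|q(I')|\big|$ over $I\sim I'$.

**Residual sensitivity (RS).** Fix $\beta>0$. For $\mathbf s\in\mathbb N^n$, where $0\in\mathbb N$, put $|\mathbf s|=\sum_h s_h$ and $\mathbf s^A=\prod_{h\in A}s_h$. Let $\mathbb N^P$ denote the vectors supported on $P$. Define

$$T_{E_i,\mathbf s}(I)=\sum_{A\subseteq E_i}T_{E_i\setminus A}(I)\,\mathbf s^A,
\qquad
w_I(i,\mathbf s)=e^{-\beta|\mathbf s|}\min\{\mathrm{GS},\,T_{E_i,\mathbf s}(I)\},$$

$$\mathrm{RS}(I)=\max_{i\in P,\ \mathbf s\in\mathbb N^P}w_I(i,\mathbf s).$$

This is the formula in [1, 2], with the maxima over the distance $k$ and over vectors of sum $k$ merged. The maximum exists because $w_I(i,\mathbf s)\to0$ as $|\mathbf s|\to\infty$. Extrema over empty sets are taken to be zero.

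**Noise calibration.** The following standard fact, essentially due to Nissim, Raskhodnikova, and Smith [4], converts a smooth bound into privacy. It does not involve joins. We verify these constants in App. A.2.

**Fact 1.** *Let $S,S'\ge0$ satisfy $e^{-\beta}S'\le S\le e^{\beta}S'$, let $|x-x'|\le\max\{S,S'\}$, and let $\alpha>0$. Then*

$$\Pr[x+SZ/\alpha\in O]\le e^{\varepsilon}\Pr[x'+S'Z/\alpha\in O]+\delta$$

*for all measurable $O$, in each of these settings.*

- *General Cauchy: $Z$ has density proportional to $1/(1+|z|^\gamma)$ with $\gamma>1$, $\delta=0$, and $\alpha,\beta\le\varepsilon/(2\gamma+2)$.*
- *Laplace: $Z$ has density $e^{-|z|}/2$, $0<\delta<1$, and $\alpha+\max\{\beta,\,(e^\beta-1)(\alpha+\ln\frac1\delta)-\beta\}\le\varepsilon$.*

*For $\varepsilon\le1$ and $\delta\le1/2$, the Laplace setting includes the usual choice $\alpha=\varepsilon/2$, $\beta=\varepsilon/(2\ln\frac2\delta)$.*

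## 3 Problem Statement

The definitions in this section come from [1].

### 3.1 Contextual Differential Privacy

A context $c$ determines an authorized view $\mathcal A_c(I)$. This is a set of database cells, each tagged with its relation, tuple identifier, and attribute. Write $I\sim_c I'$ if $I\sim I'$ and $\mathcal A_c(I)=\mathcal A_c(I')$, and call such an edit *contextual*. *Contextual DP* requires (1) for these pairs only. The *contextual local sensitivity* is

$$\mathrm{CLS}(I)=\max_{I':\,I\sim_c I'}\big||q(I)|-|q(I')|\big|.$$

As in [1], we fix the context and the view throughout, and with them the rule that applies to each relation.

### 3.2 Contextual Residual Sensitivity

**Inference rules.** Fix $i\in P$, and call a tuple of $R_i$ *free* if the view does not cover it. The rules use four numbers, all in $[0,T_{E_i}(I)]$:

- $T=T_{E_i}(I)$, the largest multiplicity;
- $\mu_{\max}$ and $\mu_{\min}$, the largest and smallest multiplicities of free tuples;
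- $M$, the largest multiplicity of a boundary value that no tuple of $R_i$ occupies.

Table 1 assigns a number $\ell_i(I)$ to $R_i$.

| Rule | Public part of $R_i$ | Permitted edits | $\ell_i(I)$ | $(u_-,u_+,v_+)$ |
|---|---|---|---|---|
| Base | nothing | any | $T$ | $(0,T,T)$ |
| Ins | any | insert | $T$ | $(0,0,T)$ |
| Sel-Del | $\sigma_\varphi R_i$ | delete | $\mu_{\max}$ | $(0,\mu_{\max},0)$ |
| Sel | $\sigma_\varphi R_i$ | delete, change | $\max\{\mu_{\max},T-\mu_{\min}\}$ | $(\mu_{\min},\mu_{\max},T)$ |
| PrjSel-Chg | $\pi_{B_i}\sigma_\varphi R_i$ | change | $\max\{\mu_{\max},T-\mu_{\min}\}$ | $(\mu_{\min},\mu_{\max},T)$ |
| Sel-Unique | $\sigma_\varphi R_i$, with $B_i$ unique | any | $\max\{\mu_{\max},M\}$ | $(0,\mu_{\max},M)$ |
| Prj-Chg | $\pi_{B_i}R_i$ | change | $0$ | $(0,0,0)$ |
| Pub | $R_i$ | any | $0$ | $(0,0,0)$ |

*Table 1: The rules of [1]. We add the last column for use in Lemma 2.*

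**Foreign keys.** One further rule in [1] evaluates $M$ as zero under referential integrity. Like the original proof, ours uses the true value of $M$. That value is zero when another relation of $q$ references the key $B_i$ of $R_i$. The rule must be read in this direction: if an empty $R_1(B)$ references $R_2(B)=\{b\}$, then $M=1$ for $R_1$.

**Definition 1** (CRS; [1, Definition 3]). Let $C\subseteq P$ index the private relations not governed by Pub. Then

$$L(I)=\max_{i\in C,\ \mathbf 0\ne\mathbf s\in\mathbb N^C}w_I(i,\mathbf s),
\qquad
\mathrm{CRS}(I)=\max\Big\{L(I),\ \min\big\{\mathrm{GS},\,\max_{i\in C}\ell_i(I)\big\}\Big\}.$$

Here $L$ collects the terms at distance $k\ge1$, and the other entry is the term at $k=0$. The numbers $\ell_i$ can jump when one tuple is edited, which raises the following question.

> *Why is CRS smooth when the rules that define it are not?*

## 4 The Multiplicity Polynomial

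For $A\subseteq[n]$, write $t_A(I)=T_{[n]\setminus A}(I)$, and define

$$F_I(\mathbf s)=\sum_{A\subseteq[n]}t_A(I)\,\mathbf s^A.$$

Differentiating term by term with respect to $s_i$ gives

$$\partial_iF_I(\mathbf s)=T_{E_i,\mathbf s}(I). \tag{2}$$

Let $\mathbf e_j$ be the $j$th unit vector. We will show that if $I$ and $I'$ differ by an edit to $R_j$, then $F_{I'}(\mathbf s+\mathbf e_j)$ dominates $F_I(\mathbf s)$ coefficient by coefficient. By (2), this one comparison covers every relation and every distance.

**Example.** Take $q=\mathsf{Patient}\bowtie\mathsf{Visit}$, with one row per patient and $m\ge1$ visits for the busiest patient. Then

$$F_I(s_1,s_2)=|q(I)|+m s_1+s_2+s_1s_2.$$

Replacing $s_2$ by $s_2+1$ raises the first two coefficients by one each. This is the most that one new visit can do.

**Theorem 1** (Contextual residual sensitivity; [1, Theorem 3]). *For every multiway-join counting query, authorized view, instance $I$, and $\beta>0$:*

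1. $\mathrm{CLS}(I)\le\mathrm{CRS}(I)\le\mathrm{RS}(I)$;
2. $e^{-\beta}\,\mathrm{CRS}(I')\le\mathrm{CRS}(I)\le e^{\beta}\,\mathrm{CRS}(I')$ *whenever* $I\sim_cI'$.

*Thus CRS is a $\beta$-smooth upper bound on CLS, and any noise calibration valid for such bounds gives contextual DP with a scale no larger than under RS. In particular, releasing $|q(I)|+\mathrm{CRS}(I)Z/\alpha$ is $(\varepsilon,\delta)$-contextual DP in both settings of Fact 1.*

The proof places CRS between $L$ and

$$U(I)=\max_{i\in C,\ \mathbf s\in\mathbb N^C}w_I(i,\mathbf s),$$

which is the RS formula with $C$ in place of $P$. Neither $L$ nor $U$ involves the numbers $\ell_i$.

**Corollary 1** (Limit of partial authorization). *We have $e^{-\beta}U(I)\le\mathrm{CRS}(I)\le U(I)$. If no private relation is wholly public, then $\mathrm{CRS}(I)\ge e^{-\beta}\,\mathrm{RS}(I)$.*

Both statements are proved in App. A.1.

## 5 Evaluation

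We consider two questions, both analytically.

- **RQ1.** Which steps of the earlier proof are removed?
- **RQ2.** How much noise can the rules save?

### 5.1 RQ1: Proof Structure

| Step | Proof in [1] | This proof |
|---|---|---|
| Effect of an edit on $T_E$ | Cited from [2] | Proved by splitting one set in two |
| Comparing neighbors at $k\ge1$ | Adapts the smoothness argument of [2] | One derivative |
| Comparing neighbors at $k=0$ | Separate argument with two subcases | No separate argument |
| Passing to CRS | Chooses a maximizing distance, citing [2] | Chain (4) |
| Comparing with RS | Cases $k=0$ and $k\ge1$ | Chain (3) |
| Inference rules | Two lemmas, each argued rule by rule | One interval estimate |

The rows of Table 1 must still be matched against the estimate, since the rules are part of the definition of CRS. Both proofs end with standard noise calibration.

### 5.2 RQ2: Noise Reduction

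Let $\varepsilon=1$, and suppose no private relation is wholly public. By Corollary 1, CRS saves less than 9.6% of the noise under the Cauchy calibration with $\gamma=4$ and $\beta=0.1$. It saves less than 3.4% under the usual Laplace calibration with $\delta=10^{-6}$.

Section 5.3 of [1] reports savings of up to 56% when 90% of one relation is authorized. At these values of $\beta$, partial authorization in Definition 1 cannot by itself produce such savings. We have not examined that implementation.

## 6 Related Work

**Sensitivity of joins.** Elastic sensitivity [7] and residual sensitivity [2, 3] are efficiently computable smooth bounds for joins. The work of Dong and Yi is closest to ours. The scalar inequality inside our Lemma 1 is the one-edit case of their bound on $T_E$ (see [3, Lemma 3.2]), and the idea of incrementing a coordinate of the distance vector is also theirs. We reprove that case directly and use the polynomial to carry it to all the required sums at once. Bounding the change of one sensitivity by a higher-order one appears earlier in subgraph counting [8].

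**Policy-aware DP.** Blowfish [9] and DP4SQL [10] let a policy determine which databases are neighbors. The rules, the definition of CRS, and Theorem 1 are due to Sadia et al. [1]. Their distance-zero case already combines $\ell_i\le T_{E_i}$ with a step to distance one, and our Lemma 2 condenses their two lemmas on the rules. Our contribution is the polynomial formulation, the common form of the rules, and the two-sided comparison with $L$ and $U$.

**Smooth sensitivity.** The framework is due to Nissim et al. [4]. Later work develops other noise distributions for it [11, 12].

## 7 Conclusion

Contextual residual sensitivity lies between two maxima, one over all distance vectors and one over the nonzero vectors. A unit shift of the multiplicity polynomial bounds the first maximum by $e^\beta$ times the second at any neighbor. This proves smoothness and also limits what the inference rules can save.

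## Ethical Considerations

This work uses no personal data. Its guarantee concerns single-tuple edits that preserve the authorized view. It does not certify that the view is appropriate, and a person who contributes many tuples receives a weaker guarantee.

## A Appendix

### A.1 Proofs

**Setup.** An *assignment* gives a value to every attribute of $q$. It *satisfies* $R_h$ in $I$ if its restriction to the attributes of $R_h$ is a tuple of $R_h(I)$. In these terms:

> $t_A(I)$ is the largest size of a set of assignments that agree on the attributes of the relations in $A$ and satisfy, in $I$, every relation outside $A$.

Indeed, once those attributes are fixed, the satisfying assignments correspond one-to-one to the tuples of $q_{[n]\setminus A}(I)$ with the fixed boundary value.

**Lemma 1** (Shift). *If $I$ and $I'$ differ by one edit to $R_j$, in either direction, then $F_{I'}(\mathbf s+\mathbf e_j)-F_I(\mathbf s)$ has nonnegative coefficients.*

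*Proof.* If $j\in A$, the coefficient of $\mathbf s^A$ is $t_A(I')-t_A(I)$. This is zero because $t_A$ does not depend on the contents of $R_j$.

If $j\notin A$, the coefficient is $t_A(I')+t_{A\cup\{j\}}(I')-t_A(I)$. Take a set of assignments attaining $t_A(I)$. At most $t_A(I')$ of them satisfy $R_j$ in $I'$. The rest all use the single tuple of $R_j(I)\setminus R_j(I')$. They therefore agree on the attributes of $R_j$ as well, so there are at most $t_{A\cup\{j\}}(I')$ of them. ∎

**Lemma 2** (Interval estimate). *For each $i\in P$, we have $\ell_i(I)\le T_{E_i}(I)$, and a contextual edit to $R_i$ changes $|q(I)|$ by at most $\ell_i(I)$.*

*Proof.* Every row of Table 1 has $\ell_i=\max\{u_+,\,v_+-u_-\}$ with $u_-,u_+,v_+\in[0,T]$. Hence $\ell_i\le T$.

The count $|q(I)|$ is the sum of the multiplicities of the tuples of $R_i$, and multiplicities do not depend on the contents of $R_i$. So an edit changes the count by $v-u$, where $u,v\in[0,T]$ are the multiplicities of the outgoing and incoming tuples, taken as zero when the tuple is absent. We may assume $u\ne v$. Then two constraints hold.

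- An outgoing tuple is deleted or moved to another boundary value. If the view covered it, the view would change. So it is free, and $\mu_{\min}\le u\le\mu_{\max}$.
- If $B_i$ is unique, the boundary value of an incoming tuple differs from those of all retained tuples. Since $u\ne v$, it also differs from that of any outgoing tuple. So it is unoccupied in $I$, and $v\le M$.

Pub admits no contextual edit, and Prj-Chg admits none with $u\ne v$ because it has no free tuples. In all other rows, the two constraints and the permitted edits give $u\in[u_-,u_+]$ and $v\in[0,v_+]$. Therefore $|u-v|\le\max\{u_+,\,v_+-u_-\}=\ell_i$. ∎

**Proof of Theorem 1.** A contextual edit is an ordinary edit to a relation in $C$. Lemma 2 therefore gives

$$\mathrm{CLS}(I)\le\min\{\mathrm{GS},\,\max_{i\in C}\ell_i(I)\}\le\mathrm{CRS}(I).$$

Since $\ell_i\le T_{E_i}=T_{E_i,\mathbf 0}$ and $C\subseteq P$, we also have

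$$L(I)\le\mathrm{CRS}(I)\le U(I)\le\mathrm{RS}(I). \tag{3}$$

This proves part 1.

Now let $I\sim_cI'$ differ in $R_j$, so that $j\in C$. A polynomial with nonnegative coefficients has nonnegative partial derivatives on $\mathbb N^n$. Lemma 1 and (2) thus give $T_{E_i,\mathbf s}(I)\le T_{E_i,\mathbf s+\mathbf e_j}(I')$, and hence

$$w_I(i,\mathbf s)\le e^{\beta}\,w_{I'}(i,\mathbf s+\mathbf e_j).$$

For $\mathbf s\in\mathbb N^C$, the vector $\mathbf s+\mathbf e_j$ lies in $\mathbb N^C$ and is nonzero. Taking maxima and using (3),

$$\mathrm{CRS}(I)\le U(I)\le e^{\beta}L(I')\le e^{\beta}\,\mathrm{CRS}(I'). \tag{4}$$

The same holds with $I$ and $I'$ exchanged, which proves part 2. For the privacy claim, apply Fact 1 with $x=|q(I)|$, $x'=|q(I')|$, $S=\mathrm{CRS}(I)$, and $S'=\mathrm{CRS}(I')$. ∎

**Proof of Corollary 1.** The coefficients of $\partial_iF_I$ are nonnegative, so $w_I(i,\mathbf s)\le e^{\beta}w_I(i,\mathbf s+\mathbf e_i)$ for $i\in C$. Hence $U(I)\le e^{\beta}L(I)$, and (3) gives the first claim. If $C=P$, then $U=\mathrm{RS}$. ∎

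### A.2 Noise Calibration

The following is the standard density calculation [4, 11], included to check the constants in Fact 1. If either scale is zero, then both are zero and $x=x'$. So assume $S,S'>0$.

**General Cauchy.** Let $g(z)=\ln(1+|z|^\gamma)$. Then $|g'(z)|\le\gamma$ and $0\le zg'(z)\le\gamma$. Up to a constant, the log density of $x+\sigma Z$ at $y$ is $-\ln\sigma-g((y-x)/\sigma)$. This is $(\gamma/\sigma)$-Lipschitz in $x$ and $\gamma$-Lipschitz in $\ln\sigma$. Moving the center at the larger scale $\max\{S,S'\}/\alpha$ changes it by at most $\gamma\alpha$. Changing the scale changes it by at most $\gamma\beta$. The total is at most $\varepsilon$.

**Laplace.** Put $\lambda=\ln(S/S')$ and $d=\alpha(x-x')/S'$. Then $|\lambda|\le\beta$ and $|d|\le\alpha\max\{1,e^\lambda\}$. At the output $x+Sz/\alpha$, the log ratio of the two densities is

$$|e^\lambda z+d|-|z|-\lambda.$$

If $\lambda\le0$, this is at most $\alpha+\beta\le\varepsilon$. If $\lambda>0$ and $|z|\le\ln\frac1\delta$, it is at most

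$$\alpha+(e^\lambda-1)\big(\alpha+\ln\tfrac1\delta\big)-\lambda.$$

This expression is convex in $\lambda$ and is at most $\varepsilon$ at both $\lambda=0$ and $\lambda=\beta$. The remaining event $|Z|>\ln\frac1\delta$ has probability $\delta$.

Finally, let $\varepsilon\le1$, $\delta\le1/2$, $\Lambda=\ln\frac2\delta$, $\alpha=\varepsilon/2$, and $\beta=\varepsilon/(2\Lambda)$. Then $\beta\le\varepsilon/2$ and $\alpha+\ln\frac1\delta\le\Lambda$. Moreover,

$$(e^\beta-1)\Lambda-\beta\le(\beta+\beta^2)\Lambda-\beta=\tfrac\varepsilon2+\beta\big(\tfrac\varepsilon2-1\big)\le\tfrac\varepsilon2,$$

so the usual parameters meet the Laplace condition. ∎
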